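# Covariance-Free Functional Principal Component Analysis for Randomly Occluded Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional principal component analysis usually starts from an estimate of the covariance, which for images is a four-dimensional function. We show that this cost can be avoided even when each surface is sampled only inside its own unrecorded region, drawn from an unknown law. Suppose that $n$ centered surfaces on a $d$-dimensional cube have a covariance of smoothness $\alpha\ge d$. Each is observed with noise at $m\ge2$ locations, drawn independently from a bounded random density, and the density of a pair of locations is bounded away from zero. For a component with a fixed eigengap, we attain the minimax squared error $(nm)^{-2\alpha/(2\alpha+d)}+n^{-1}$ in one pass, using only the memory needed to write down the answer, both up to logarithmic factors. The method simulates the sampling design instead of storing an estimate of it. We also prove that conditional independence of the locations cannot simply be dropped. For fixed $m$ and general exchangeable designs, the minimax rate requires the product of memory and passes to be as large as the discretized covariance, again up to logarithmic factors.

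**Keywords:** Functional data analysis; Memory constraints; Minimax rates; Partially observed images

## 1. Introduction

Functional principal component analysis (FPCA) summarizes a sample of random functions by a few functional principal components (FPCs). If an FPC is described by $K$ basis coefficients, the covariance at the same resolution has $K^2$. For images and volumes, this difference can decide whether the analysis is feasible. Shi et al. (2022) therefore proposed fitting the FPCs of surfaces directly by least squares. They sought a method that avoids the covariance, accepts sparse samples, and tolerates irregular designs. Their theory concerns consistency, and leaves open whether these aims are compatible with optimal accuracy.

The attainable accuracy is well understood when memory is free and locations are independent. Hall et al. (2006) showed that an FPC of a curve can be estimated at a one-dimensional rate, although the covariance is two-dimensional. Yan and Yao (2026) obtained minimax rates from sparse to dense sampling under a uniform design. When parts of each function are missing, the usual remedy is to normalize each covariance entry by how often that pair of points was seen (Kraus 2015; Zhu et al. 2022). This needs a second array of size $K^2$.

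Methods with small memory include streaming PCA with uniformly missing entries (Mitliagkas et al. 2014) and one-pass nonparametric regression (Quan and Lin 2024). The closest work is that of Nanshan et al. (2025), who fit a reduced-rank spline model to multidimensional functional data by Riemannian stochastic gradient descent. They prove convergence and asymptotic normality for a penalized working model. We know of no earlier result giving minimax accuracy with small memory under an unknown, dependent design.

Our main result, Theorem 1, does this for randomly occluded surfaces. It assumes covariance smoothness $\alpha\ge d$, a fixed eigengap, and a positive chance of seeing every pair of points. The occlusions need not be recorded, smooth, or of low rank. The key fact is that the density of a pair of locations is then itself a covariance kernel. From the data stream we generate random fields whose products are unbiased for a projection of that kernel and have bounded variance. These products replace the $K^2$ normalizing constants.

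Theorem 2 shows that some such structure is necessary. With a fixed number of exchangeable locations per surface, memory times passes must be of order $K^2$, up to logarithms, even if the pair density lies between $1/2$ and $2$.

Several ingredients are borrowed. The estimator uses a two-grid eigenvector correction (Xu and Zhou 2001), polynomial filtering of Gaussian vectors (Chow and Saad 2014), and a stochastic Neumann series (Agarwal et al. 2017). The lower bound couples design and signal as in Robins et al. (2009), and bounds Fisher information under a bit constraint as in Barnes et al. (2020). Lemma 4 is a sparse, variance form of an inequality of Hadar et al. (2019), and uses the cut-and-paste idea of Bar-Yossef et al. (2004). Li and Lyu (2025) reduce multi-pass uniformity testing to a related two-party problem with hidden signs.

Section 2 describes the method and Section 3 states the theorems. Section 4 specializes them to images, and Section 5 discusses their limits. All proofs are in the Appendix.

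## 2. Methodology

Let $\mathcal T=[0,1]^d$. We observe $n$ independent, identically distributed surfaces through
$$y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad j=1,\dots,m.$$
The field $X_i$ has mean zero and covariance $C$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and FPCs $\psi_1,\psi_2,\dots$. The locations are independent of $X_i$. Given the field and the locations, the errors are independent and centered. The target is $\psi_J$ for a fixed $J$, and the loss is $\min_\pm\|\widehat\psi\pm\psi_J\|^2$ in $L^2(\mathcal T)$. We identify kernels with integral operators, and $\|C\|$ is the $L^2$ norm of the kernel.

Fix $\alpha\ge d$, and put $a=\alpha/d$ and $p=\lceil\alpha\rceil$. For $k$ a power of $2^d$, divide $\mathcal T$ into $k$ equal cubes. Let $V_k$ consist of the functions that, on each cube, are polynomials of degree at most $p$ in each variable. For a constant $A$, we assume the following.

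**(A1)** $E(y_{ij}^4\mid\text{locations})\le A$, and $|\lambda_j-\lambda_J|\ge1/A$ for $j\ne J$.

**(A2)** The $L^2$ distance from $C$ to $V_k\otimes V_k$ is at most $Ak^{-a}$ for every $k$.

**(A3)** The locations of surface $i$ are drawn independently from an unobserved random density $\omega_i\le A$. The pair density $\pi(s,t)=E\{\omega_i(s)\omega_i(t)\}$ is at least $1/A$.

Condition (A2) holds on Sobolev and Hölder balls of order $\alpha$. The law of $\omega_i$ is unknown. Constants in $\lesssim$ may depend on $d,\alpha,J,A$.

A *cell* is a product of two cubes. Let $\mathbf b_c$ be the vector of orthonormal basis functions of $V_k\otimes V_k$ supported on cell $c$. It has a fixed number of entries, and $|\mathbf b_c|\lesssim k$. The least-squares approximation of $C$ under the design is
$$C_k=\sum_c\mathbf b_c^\top\boldsymbol\beta_c,\qquad \boldsymbol\beta_c=\mathbf G_c^{-1}\iint_c\mathbf b_cC\pi,\qquad \mathbf G_c=\iint_c\mathbf b_c\mathbf b_c^\top\pi .$$
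The eigenvalues of $\mathbf G_c$ lie in $[1/A,A^2]$, so $\|C-C_k\|\lesssim k^{-a}$.

Choose a resolution $K\ge2$, a power of $2^d$, with
$$K^{2a}\max(1,K/m)\le n/\log^4n. \tag{1}$$
If $m>K$, keep only $K$ locations per surface; from now on $m\le K$. For a sufficiently large constant $\kappa$, set
$$B=\lceil\kappa K^2/m\rceil,\quad N=K\lceil K^{2a-2}\rceil,\quad \tau=(\kappa\log n)^{-1},\quad L=\lceil A\tau^{-1}\log n\rceil .$$
A *batch* is a group of $B$ new surfaces. We write $\operatorname{avg}$ for the average over the ordered pairs $j\ne l$ within a surface.

### 2.1. A Coarse Pilot Estimate

Let $k$ be the largest power of $2^d$ not exceeding $\sqrt K$. There are at most $K$ cells at this resolution.

1. For each cell, average $\mathbf b_c\mathbf b_c^\top$ and $y_{ij}y_{il}\mathbf b_c$, evaluated at $(t_{ij},t_{il})$, over all pairs in the first $N$ batches.
2. Raise the eigenvalues of the first average to at least $1/A$, and solve the normal equations. Project each solution onto the ball of radius $\kappa/k$, and symmetrize the resulting kernel. Call it $\widetilde C$.
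3. Let $(\widetilde\lambda,v)$ be the $J$th eigenpair of $\widetilde C$. Let $\widetilde R$ equal $(\widetilde\lambda-\widetilde C)^{-1}$ on the orthogonal complement of $v$, with $\widetilde Rv=0$.

### 2.2. Simulating the Sampling Design

Let $U$ be the analogue of $V_K$ with degree $2p$, and $\Pi$ the orthogonal projection onto $U$. Let $\Pi_s\in U$ represent evaluation at $s$. On $U$, define
$$P=\Pi\pi\Pi/A,\qquad Q=I-P .$$
Condition (A3) gives $0\preceq P\preceq I$. For $x\in U$, a batch provides the unbiased estimate
$$\widehat Px=\frac1{AB}\sum_i\operatorname{avg}\,x(t_{il})\,\Pi_{t_{ij}},$$
which is accumulated in $O(K)$ numbers. A *chain* started at $z$ is the sequence $x_0=z$, $x_j=(I-\widehat P_j)x_{j-1}$, with a new batch at each step.

For $r\in\{1,2,4,\dots,K\}$, a *draw at scale $r$* is a pair $(\xi_r,\rho_r)$ produced from at most $3r$ batches as follows.

1. Generate a standard Gaussian vector $z$ in $U$.
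2. Run a chain from $z$ for $r-1$ steps. Put $\xi_r=\sqrt r\,\overline Px_{r-1}$, where $\overline P$ averages $\widehat P$ over $r$ further batches.
3. If $r<K$, run a second chain $x'$ from the same $z$ on new batches, and put $\rho_r=(z-x'_r)/\sqrt r$. If $r=K$, put $\rho_r=z/\sqrt K$.

Independent draws, one at each scale, define
$$\widehat\pi(s,t)=A\sum_r\xi_r(s)\rho_r(t). \tag{2}$$
The draw at scale $r$ accounts for the eigenvalues of $P$ near $1/r$. Large scales are slow to produce. Their errors, however, are spread over many directions, so they can be reused for longer.

### 2.3. Estimating the Functional Principal Component

1. Run $L$ independent generators at each scale, for $K+N$ rounds. In each round, give every generator three batches and reserve one further batch. A generator of scale $r$ completes a draw every $r$ rounds, and that draw is used in the next $r$ rounds.
2. In each of the last $N$ rounds, form $\widehat\pi^{(1)},\dots,\widehat\pi^{(L)}$ by (2). For a cell $c$ at resolution $K$, define
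$$\widehat{\mathbf G}^{(i)}_c=\iint_c\mathbf b_c\mathbf b_c^\top\widehat\pi^{(i)},\qquad \widehat{\mathbf H}_c=\tau\sum_{j=0}^L\prod_{i=1}^j\big(\mathbf I-\tau\widehat{\mathbf G}^{(i)}_c\big).$$
These small matrices are computed when a pair falls in $c$, and are then discarded.
3. For $(s,t)\in c$, let
$$h_{s,t}=\int\mathbf b_c(\cdot,t')^\top\widehat{\mathbf H}_c\,\mathbf b_c(s,t)\,v(t')\,dt'\in V_K .$$
Let $\widehat u$ be the mean, over the reserved surfaces in these $N$ rounds, of
$$\operatorname{avg}\,\{y_{ij}y_{il}-\widetilde C(t_{ij},t_{il})\}\,h_{t_{ij},t_{il}} .$$
4. Return the projection $\widehat\psi$ of $v+\widetilde R\widehat u$ onto the unit ball. If $\widetilde R$ is undefined, return zero.

The procedure reads $O(NB\log^3n)$ surfaces. By (1), this is at most $n$ when $n$ is large.

## 3. Theoretical Properties

An *algorithm with $S$ bits and $q$ passes* reads the surfaces $q$ times in the same order, and keeps a state in $\{0,1\}^S$. Each update is an arbitrary measurable function of the state, the current surface, the position in the stream, and a random seed. The output is a function of the final state and the seed.

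**Theorem 1.** *Let $\alpha\ge d$ and $m\ge2$, and consider all models satisfying (A1)–(A3).*

*(i) For large $n$ and every $K$ satisfying (1), the estimator of Section 2 can be computed in one pass with $O(K\log^6n)$ bits. Its risk is $\lesssim K^{-2\alpha/d}\log^3n$.*

*(ii) If $A$ is large enough, every algorithm with $S$ bits and any number of passes has worst-case risk*
$$\gtrsim (nm)^{-2\alpha/(2\alpha+d)}+n^{-1}+S^{-2\alpha/d}. \tag{3}$$

*Consequently, (3) is the minimax risk up to a power of $\log n$, uniformly in $m$, $S$ and $q$.*

The last sentence follows by taking the largest $K$ that satisfies (1) and fits in memory. The first two terms of (3) are the familiar rate under a known uniform design. The third is the cost of representing the answer, as in Zhu and Lafferty (2018). Unknown occlusion therefore costs at most logarithmic factors, in either accuracy or memory.

When only two locations per surface are used, the proof of (i) needs just that $\pi$ is a nonnegative definite kernel, bounded above and away from zero. We now remove nonnegative definiteness.

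**(A3′)** The $m$ locations of a surface are exchangeable. Their pair density satisfies $1/2\le\pi\le2$ and $|\pi(x)-\pi(x')|\le A|x-x'|^\gamma$.

**Theorem 2.** *Let $\alpha\ge d$, $0\le\gamma\le1$ and $\gamma<d/2$. Fix $m\ge2$, and let constants also depend on $m$ and $\gamma$. Consider all models satisfying (A1), (A2) and (A3′), with $A$ and $n$ large enough.*

*(i) Every algorithm with $S$ bits and $q$ passes has worst-case risk*
$$\gtrsim(nqS\log^6n)^{-2(\alpha+\gamma)/(2\alpha+3d)}.$$

*(ii) Let $K\asymp n^{d/(2\alpha+d)}$. For every $q$, risk $\lesssim n^{-2\alpha/(2\alpha+d)}$ is attainable with $q$ passes and $O\{(K+K^2/q)\log^3n\}$ bits.*

The bound (3) also holds here, since its proof uses a uniform design. Thus, for $\gamma=0$, the minimax rate is attainable exactly when $S\gtrsim K$ and $qS\gtrsim K^2$, up to logarithms. If memory is within logarithmic factors of $K$ and the number of passes is polylogarithmic, a polynomial loss persists for every admissible $\gamma<\alpha d/(2\alpha+2d)$.

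## 4. Application to Images

Take $d=\alpha=2$. Suppose that image $i$ is visible only on a random measurable set $\Omega_i$ of area at least $1/A$, and is sampled uniformly there. Condition (A3) holds whenever any two points are both visible with probability at least $1/A$. This allows random crops and occlusions of arbitrary shape.

Up to logarithms, Theorem 1 gives squared error $(nm)^{-2/3}+n^{-1}$ with memory $\min\{(nm)^{1/3},n^{1/2}\}$. A table of pair counts at the same resolution would need the square of that memory.

Under (A3′), with $\gamma=0$ and $m$ fixed, the unrestricted rate is still $n^{-2/3}$. With memory $n^{1/3}$ and polylogarithmically many passes, however, no algorithm improves on $n^{-8/15}$ by more than logarithmic factors.

An iteration of the method of Shi et al. (2022) can be organized as one pass that stores spline coefficients and sparse normal equations. Theorem 2 thus also applies to that method, and to any correction of it with comparable storage.

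## 5. Conclusions and Discussion

Under (A1)–(A3) with $\alpha\ge d$, sparse sampling, unknown occlusion, small memory and minimax accuracy are compatible, up to logarithmic factors. For general dependent designs they are not. The relevant distinction is whether the design can be simulated in small memory. The number of parameters needed to describe it is of order $K^2$ in both cases.

The results have several limits. The mean is taken as known, the index $J$ is fixed, and the estimator uses $\alpha$ and $A$. We have not optimized the logarithmic factors or studied numerical performance. We do not treat $\alpha<d$, and we do not claim that Theorem 2(i) is sharp for $\gamma>0$. Theorem 2 also does not cover algorithms that may reorder the data.

## Appendix

### A. Proof of Theorem 1(i)

**Lemma 1.** *The pilot satisfies*
$$\|\widetilde C\|_\infty\lesssim1,\qquad E\|\widetilde C-C\|^2\lesssim K^{-a},\qquad E\min(1,\|\widetilde C-C\|^4)\lesssim K^{-2a}.$$

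*Proof.* The first bound follows from the projection in Step 2. Counting coincidences among four indices gives
$$E\{\operatorname{avg}1_c(t_{ij},t_{il})\}^2\lesssim k^{-2}(k^{-1}+m^{-1})^2 .$$
Put $\nu=(1+k/m)^2/(NB)$, so that $\nu\lesssim K/(mNB)\lesssim K^{-2a}$. Each averaged Gram matrix has mean squared Frobenius error $\lesssim\nu$. By (A1), the averaged moment vectors have mean squared errors that sum to $\lesssim\nu$.

Raising eigenvalues is a projection onto a convex set containing $\mathbf G_c$. The ball of radius $\kappa/k$ contains $\boldsymbol\beta_c$, and $C_k$ is symmetric. None of these operations therefore increases the error. Since $\sum_c|\boldsymbol\beta_c|^2\lesssim1$, we get $E\|\widetilde C-C_k\|^2\lesssim\nu$. Finally, use $\|C-C_k\|\lesssim K^{-a/2}$ and $\min(1,x^4)\le x^2$. ∎

**Lemma 2.** *If $\|\widetilde C-C\|\le1/(4A)$, then $\|\widetilde R\|_{\rm op}\lesssim1$ and $\|v\|_\infty\lesssim1$. For one choice of sign,*
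$$\|\pm\psi_J-v-\widetilde R(C-\widetilde C)v\|\lesssim\|C-\widetilde C\|^2.$$

*Proof.* Weyl's inequality shows that $\widetilde\lambda$ and its eigengap are at least $1/(2A)$. This bounds $\widetilde R$ and $v=\widetilde Cv/\widetilde\lambda$.

Put $F=C-\widetilde C$, and choose $\psi=\pm\psi_J$ with $\langle\psi,v\rangle\ge0$. The eigenvalue equation gives
$$\psi-\langle\psi,v\rangle v=\widetilde R(\widetilde\lambda-\lambda_J+F)\psi .$$
Hence $\|\psi-v\|\lesssim\|F\|$ and $1-\langle\psi,v\rangle\lesssim\|F\|^2$. Replace $\psi$ by $v$ on the right side, and use $\widetilde Rv=0$. ∎

**Lemma 3.** *We have $E\widehat\pi=\Pi\pi\Pi$. For every scale $r$, all $s,t$, and every $f\in L^2(\mathcal T)$,*
$$E\,\xi_r(s)^2\rho_r(t)^2\lesssim1,\qquad E\,\xi_r(s)^2\langle\rho_r,f\rangle^2\lesssim\|f\|^2/r. \tag{4}$$

*Proof.* For fixed $x,y\in U$,
$$E\{\operatorname{avg}\,y(t_{ij})x(t_{il})\}^2\lesssim\|y\|^2\{\langle x,\pi x\rangle+\|x\|^2/m\}.$$
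Indeed, terms with four distinct indices equal $E\langle y,\omega_i\rangle^2\langle x,\omega_i\rangle^2$. The other terms have total weight $O(1/m)$, and each is $\lesssim\|x\|^2\|y\|^2$ by Cauchy–Schwarz.

Now let $x$ be random and independent of the batch, with $E(x\otimes x)\preceq2I$. Since $\operatorname{tr}\pi\le A$ and $\dim U\lesssim K$, the braces on the right have expectation $\lesssim K/m$. Our choice of $B$ gives
$$E\{(\widehat P-P)x\otimes(\widehat P-P)x\}\preceq I/K. \tag{5}$$

In a chain, $x_j=Q^jz+\sum_{i\le j}Q^{j-i}(P-\widehat P_i)x_{i-1}$, and the summands are martingale differences. Induction using (5) shows that, for $j\le K$,
$$\Sigma_j:=E(x_j\otimes x_j)\preceq Q^{2j}+K^{-1}\sum_{i<j}Q^{2i}\preceq2I. \tag{6}$$

Given $z$, the vectors $\xi_r$ and $\rho_r$ are independent. Thus $E(\xi_r\otimes\rho_r)$ equals $P(Q^{r-1}-Q^{2r-1})$ for $r<K$, and $PQ^{K-1}$ for $r=K$. These expectations telescope to $P$, which proves the first assertion.

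For $0\le\lambda\le1$, we have
$$\lambda(1-\lambda)^{2r-2}\le1/r,\qquad \sum_{i\ge0}\lambda^2(1-\lambda)^{2i}\le\lambda,\qquad \{1-(1-\lambda)^r\}^2\le\min(1,r\lambda).$$
Combining these inequalities with (5) and (6) gives
$$E(\xi_r\otimes\xi_r)\preceq rP\Sigma_{r-1}P+I/K\preceq2P+I/K .$$
For $r<K$, it also gives
$$E(\rho_r\otimes\rho_r)\preceq(I-Q^r)^2/r+I/K.$$
The last operator is bounded both by $2I/r$ and by $P+I/K$. The same two bounds hold for $r=K$.

We have $\|\Pi_s\|^2\lesssim K$. Also $\langle\Pi_s,P\Pi_s\rangle\lesssim1$, because $\pi$ is bounded and $\|\Pi_s\|_{L^1}\lesssim1$. Therefore
$$E\xi_r(s)^2\lesssim1,\qquad E\rho_r(t)^2\lesssim1,\qquad E\langle\rho_r,f\rangle^2\le2\|f\|^2/r .$$

Given the batches, $\xi_r(s)$ and $\langle\rho_r,f\rangle$ are jointly centered Gaussian. The conditional mean of their squared product is at most three times the product of their conditional variances. Those variances depend on disjoint batches, so their expectations factor. This proves (4), with $f=\Pi_t$ for the first bound. ∎

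*Proof of Theorem 1(i).* Condition on a pilot with $\|\widetilde C-C\|\le1/(4A)$. By Lemma 1, the complementary event has probability $\lesssim K^{-2a}$.

**Bias.** The entries of $\mathbf b_c\mathbf b_c^\top$ lie in $U\otimes U$. Lemma 3 therefore gives
$$E\widehat{\mathbf G}^{(i)}_c=\mathbf G_c,\qquad E\|\widehat{\mathbf G}^{(i)}_c-\mathbf G_c\|^2\lesssim\log n .$$
The constant here does not depend on $\kappa$. For large $\kappa$ and every fixed vector $\mathbf y$, it follows that
$$E|(\mathbf I-\tau\widehat{\mathbf G}^{(i)}_c)\mathbf y|^2\le\{1-\tau/A+O(\tau^2\log n)\}|\mathbf y|^2\le|\mathbf y|^2. \tag{7}$$
The factors in $\widehat{\mathbf H}_c$ are independent. Hence
$$E\|\widehat{\mathbf H}_c\|^2\lesssim\log^2n,\qquad \|E\widehat{\mathbf H}_c-\mathbf G_c^{-1}\|\le A/n .$$

Put $\mathbf e_c=\iint_c\mathbf b_c(C-\widetilde C)\pi$, so that $\sum_c|\mathbf e_c|^2\lesssim\|C-\widetilde C\|^2$. Given the draws, the contribution of a reserved surface has mean
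$$\Phi=\Big(\sum_c\mathbf b_c^\top\widehat{\mathbf H}_c\mathbf e_c\Big)v .$$
Since $\widetilde C\in V_K\otimes V_K$, we have $\sum_c\mathbf b_c^\top\mathbf G_c^{-1}\mathbf e_c=C_K-\widetilde C$. Thus $\|E\widehat u-(C-\widetilde C)v\|\lesssim K^{-a}$.

**Variance from the reserved surfaces.** The function $h_{s,t}$ is supported on the cube containing $s$, and $\|h_{s,t}\|^2\lesssim K\|\widehat{\mathbf H}_c\|^2$. Two terms of a pair average are therefore orthogonal unless their first locations share a cube. Averaged over indices, that event has probability $\lesssim1/m+1/K$.

One surface thus contributes second moment $\lesssim(K/m)\log^2n$. The reserved surfaces are independent given the draws, so this part of the variance is
$$\lesssim\frac{K\log^2n}{mNB}\lesssim K^{-2a}\log^2n .$$

**Variance from the draws.** In a given round, $\Phi$ is affine in each draw. The term containing the scale-$r$ draw $(\xi,\rho)$ of generator $i$ is $-A\tau^2\Gamma v$, where
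$$\Gamma=\sum_c\mathbf b_c^\top\mathbf P_c\Big(\iint_c\mathbf b_c\mathbf b_c^\top\,\xi\otimes\rho\Big)\mathbf y_c .$$
Here $\mathbf P_c$ is the product of the factors preceding $i$. The vector $\mathbf y_c$ is a sum of at most $L$ products of later factors, applied to $\mathbf e_c$. The collections $(\mathbf P_c)$ and $(\mathbf y_c)$ and the draw are mutually independent. By (7),
$$E\|\mathbf P_c\|^2|\mathbf y_c|^2\lesssim L^2|\mathbf e_c|^2.$$

Let $\phi$ be an orthonormal basis function of $V_K$ supported on a cube $\mathcal Q$. Then
$$\langle\phi,\Gamma v\rangle=\int_{\mathcal Q}\xi(s)\langle\rho,f(s,\cdot)\rangle\,ds,$$
where, summing over the cells whose first cube is $\mathcal Q$,
$$f=\sum_c(\mathbf b_c^\top\mathbf u_c)(\mathbf b_c^\top\mathbf y_c),\qquad \mathbf u_c=\mathbf P_c^\top\iint_c\mathbf b_c\,\phi\otimes v .$$
Since $v$ is bounded, $|\mathbf u_c|\lesssim K^{-1/2}\|\mathbf P_c\|$. It follows that $\|f\|^2\lesssim K\sum_c\|\mathbf P_c\|^2|\mathbf y_c|^2$.

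Cauchy–Schwarz and (4) give $E\langle\phi,\Gamma v\rangle^2\lesssim E\|f\|^2/(Kr)$. Summing over $\phi$ and using $\tau^2L\lesssim1$, we obtain
$$E\|\tau^2\Gamma v\|^2\lesssim\|C-\widetilde C\|^2/r .$$

The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of its mean squared changes when each variable is resampled. Apply it, coordinatewise, to the average of $\Phi$ over the $N$ rounds. A generator of scale $r$ supplies $N/r$ draws, each used in a fraction $r/N$ of the rounds. The variance is therefore
$$\lesssim\sum_{i=1}^L\sum_r\frac Nr\Big(\frac rN\Big)^2\frac{\|C-\widetilde C\|^2}r\lesssim\frac{\log^3n}N\|C-\widetilde C\|^2 .$$
Averaging over the pilot bounds this by a constant times $K^{1-3a}\log^3n$. This is at most $K^{-2a}\log^3n$ because $a\ge1$. Lemmas 1 and 2 now give the stated risk.

**Finite precision.** The algorithm holds $O(K\log^3n)$ numbers. Round them to a unit $u=n^{-\kappa'L}$, with $\kappa'$ a large constant.

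The argument for (6) is homogeneous in the starting vector. A rounding error in a chain is independent of later batches, so its second-moment bound is at most doubled by the remaining steps. By Markov's inequality, outside an event of probability $1/n$, all data and accumulated quantities are bounded by $n^{O(1)}$, and all draws are within $n^{O(1)}u$ of their exact values. Each stored number then needs $O(\log^3n)$ bits.

The pilot is Lipschitz in its accumulated sums, and the preceding analysis applies to the rounded pilot. Given the pilot, $\widehat u$ is a polynomial of degree $O(L)$ in the draws. Its rounding error is thus at most $n^{O(L)}u\le1/n$. The loss is bounded on the exceptional event, and $1/n\le K^{-2a}$. ∎

### B. Proof of Theorem 1(ii)

Fix small disjoint closed cubes $\mathcal A$ and $\mathcal B$ in the interior of $\mathcal T$. Let $\psi_0=g^2$, where $0\le g\le1$ is a nonzero smooth function supported in $\mathcal B$. Let $C_*$ be a smooth covariance of rank $J-1$, supported away from $\mathcal A\cup\mathcal B$, with nonzero eigenvalues exceeding $3$.

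For $k$ a $d$th power, take $f_1,\dots,f_k$ with disjoint supports in $\mathcal A$. They are translates of a fixed nonzero smooth function rescaled to width of order $k^{-1/d}$, and satisfy $|f_j|\le1$ and $\int f_j=0$. Put $\delta=k^{-a}$.

We use the following consequence of standard polynomial approximation. If the derivatives of a kernel of each order $o\le p$ have $L^2$ norm $\lesssim\delta k^{o/d}$, then its distance from $V_{k'}\otimes V_{k'}$ is
$$\lesssim\delta\min\{1,(k/k')^{p/d}\}\le (k')^{-a}. \tag{8}$$

Take uniform locations, standard normal errors, and a Gaussian field with covariance $C_*+\psi_\theta\otimes\psi_\theta$, where $\psi_\theta=\psi_0+\delta\sum_j\theta_jf_j$. By (8), these models satisfy (A1)–(A3) for large $A$ and $k$.

The Varshamov–Gilbert lemma provides exponentially many $\theta\in\{\pm1\}^k$ whose FPCs are at squared distance $\gtrsim\delta^2$ from each other, up to sign. Revealing the scores shows that the data contain information $\lesssim nm\delta^2$ about $\theta$. Given the seed, the final state contains at most $S\log2$. Fano's inequality, with $k$ a large multiple of $\min\{S,(nm)^{1/(2a+1)}\}$, gives the first and third terms of (3).

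For the second term, rotate the $J$th and $(J+1)$th components of a fixed smooth Gaussian field through an angle $n^{-1/2}$. The Kullback–Leibler divergence is bounded even for fully observed surfaces, so the two-point bound applies. These standard inequalities are in Tsybakov (2009, Chapter 2). ∎

### C. Proof of Theorem 2

The first two lemmas bound how much of a score can be recovered from a small memory. We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information.

**Lemma 4.** *Let $Y=(Y_c)$ and $Y'=(Y'_c)$ be finite families of mutually independent variables. Let $Z$ be a finite-valued function of $(Y,Y')$ whose level sets are product sets. Suppose that $\phi_c(Y_c,Y'_c)$ has mean zero in each argument when the other is fixed, and that*
$$|\phi_c|\le u_c(Y_c)u'_c(Y'_c),$$
*where $u_c,u'_c\in[0,1]$ have second moments at most $\lambda\in(0,1]$. For any partition of the indices into groups $\mathcal C_j$,*
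$$\sum_jE\Big\{E\Big(\sum_{c\in\mathcal C_j}\phi_c\,\Big|\,Z,Y'\Big)\Big\}^2\le36\lambda H(Z).$$

*Proof.* Given $Z$, the families $Y$ and $Y'$ are independent. In the two conditional $L^2$ spaces, define martingale projections in opposite orders:
$$d_c=E(\cdot\mid Y_{\le c})-E(\cdot\mid Y_{<c}),\qquad d'_c=E(\cdot\mid Y'_{\ge c})-E(\cdot\mid Y'_{>c}).$$
The projections $d_c\otimes d'_c$ are mutually orthogonal, and annihilate functions of $Y'$ alone. They also annihilate $\phi_e$ for $e\ne c$.

Write $T_c=E(\cdot\mid Z,Y_{<c},Y')$ and $T'_c=E(\cdot\mid Z,Y,Y'_{>c})$. These projections commute, and
$$(d_c\otimes d'_c)\phi_c=(1-T_c)(1-T'_c)\phi_c .$$
Its second moment is at least $E\phi_c^2-E(T_c\phi_c)^2-E(T'_c\phi_c)^2$. The $\phi_c$ are unconditionally orthogonal. Bessel's inequality therefore bounds the left side of the lemma by
$$\sum_c\{E(T_c\phi_c)^2+E(T'_c\phi_c)^2\}. \tag{9}$$

Fix $c$, and enlarge $u_c,u'_c$ within $[0,1]$ until both second moments equal $\lambda$. Put
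$$I_c=I(Y_c;Z\mid Y_{<c}),\qquad I'_c=I(Y'_c;Z\mid Y'_{>c}).$$
Let $\mu_0$ be the law of $Y_c$, and $\mu$ its law given $(Z,Y_{<c})$. Then $|T_c\phi_c|\le u'_ch$, where $h=\int u_c\,d|\mu-\mu_0|$. Pinsker's inequality gives $Eh^2\le2I_c$.

Define $x,y\ge0$ by $\lambda x^2=E(u_c^2\mid Z)$ and $\lambda y^2=E(u_c'^2\mid Z)$. Then $E(h^2\mid Z)\le2\lambda(x^2+1)$. Since squared Hellinger distance is at most Kullback–Leibler divergence,
$$\lambda E(x-1)^2\le I_c,\qquad\lambda E(y-1)^2\le I'_c .$$
Conditional independence gives $Ex^2=Ey^2=Ex^2y^2=1$. Hence
$$E(xy-1)^2=E(x-y)^2\le2(I_c+I'_c)/\lambda .$$
For $y>2$, we have $(x^2+1)y^2\le2(xy-1)^2+6(y-1)^2$. Splitting at $y=2$ yields
$$E(T_c\phi_c)^2\le\lambda E\{y^2E(h^2\mid Z)\}\le\lambda(16I_c+20I'_c).$$
The symmetric bound holds for $T'_c$. Substitute both in (9), and use $\sum_c(I_c+I'_c)=I(Y;Z)+I(Y';Z)\le H(Z)$. ∎

For the next lemma, let $W=(W_c)_{c\in\mathcal C}$ be independent fair signs, with the finite set $\mathcal C$ partitioned into rows $\mathcal C_j$. Given $W$, independent and identically distributed records $(\zeta,\varepsilon)$ arrive as a Poisson process of rate $2n$ on $[0,1]$. We assume the following.

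- The sign $\varepsilon$ is fair and independent of $(\zeta,W)$.
- The mark $\zeta$ determines a label $c\in\mathcal C\cup\{0\}$, whose law does not depend on $W$. Each label in $\mathcal C$ has probability at most $1/D$, where $2\le D\le n$.
- Given its label $c$, the law of $\zeta$ depends on $W$ only through $W_c$, and not at all if $c=0$.

Let $e(\zeta)=E(W_c\mid\zeta)$ be the posterior mean based on a single mark. For $|w|\le1$, put
$$s_j^w=\sum_{\text{records with label in }\mathcal C_j}\varepsilon\,w(\zeta)\{W_c-e(\zeta)\}.$$

**Lemma 5.** *If $M$ is the final state of a deterministic algorithm that makes $q$ passes over these records with $S$ bits, then*
$$\sum_jE\{E(s_j^w\mid W,M)\}^2\lesssim nqSD^{-1}\log^4n .$$

*Proof.* Denote the square root of the left side by $[s^w]$. This is a seminorm on vectors indexed by rows, and is bounded by the $L^2$ norm.

**Decomposition.** Put $\lambda_l=2n2^{-l}/D$, and let $l_0$ be the first level with $\lambda_{l_0}\le1/2$. Then $2^{l_0}\le8n/D$. For a dyadic interval $I$ of length $2^{-l}$, $l\ge l_0$, let $I^*$ be its ancestor at level $l_0$. Let $\zeta_I$ denote the marks and arrival times in $I$. Define
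$$V_{c,I}=E\{E(W_c\mid\zeta_{I^*})\mid W,\zeta_I\},\qquad G_{c,I}=\sum_{\text{label }c\text{ in }I}\varepsilon\,w(\zeta).$$
The variable $V_{c,I}$ depends only on $W_c$ and the marks with label $c$ in $I$.

Obtain $s^{(l)}$ from $s^w$ by replacing $W_c$, in each record's term, by $V_{c,I}$ for the level-$l$ interval containing that record. Then $s^w-s^{(l_0)}$ is a sum of terms
$$G_{c,I}(W_c-V_{c,I}). \tag{10}$$
For $l>l_0$, with $I'$ the sibling of $I$, the difference $s^{(l-1)}-s^{(l)}$ is a sum of terms
$$G_{c,I}(V_{c,I\cup I'}-V_{c,I}). \tag{11}$$
At any level, discard the terms for which $I$ contains more than $\log n$ records with label $c$. The signs make the discarded terms orthogonal, and the Poisson tail makes their total second moment $O(1)$.

**Reduction to one interval.** Let $Z_I$ list the states entering and leaving $I$ in all passes. Its entropy is at most $2qS\log2$. Its level sets are products of an event inside $I$ and an event outside $I$.

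Given $W$ and all boundary states at level $l$, the contents of different level-$l$ intervals remain independent. The contributions (10) from different intervals are centered given $W$, so their conditional expectations are orthogonal. The same holds for (11) if left and right children are treated separately. Finally, $M$ is determined by the boundary states, and these are determined by $Z_I$ and the records outside $I$. It thus suffices to apply Lemma 4 to each interval and add the bounds.

**The first difference.** For (10), condition on $\zeta_I$. Let $Y_c$ be the signs with label $c$ in $I$. Let $Y'_c$ consist of $W_c$ and the records with label $c$ outside $I$. Label $0$ is included, with $\phi_0=0$.

The terms are centered in each argument and bounded by $2\log n$. Lemma 4 with $\lambda=1$ gives a total squared seminorm
$$\lesssim2^{l_0}qS\log^2n\lesssim nqSD^{-1}\log^2n .$$

**The later differences.** For (11), condition on $W$. Let $Y_c$ and $Y'_c$ be the records with label $c$ inside and outside $I$. Again the terms are centered in each argument. They vanish unless $I$ contains label $c$, which has probability at most $\lambda_l$.

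The difference in (11) is at most $2$ in absolute value, and at most $2\lambda_l$ if $I'$ does not contain label $c$. After division by $2\log n$, Lemma 4 applies with $\lambda=2\lambda_l$. The total at level $l$ is
$$\lesssim2^l\lambda_lqS\log^2n\lesssim nqSD^{-1}\log^2n .$$
Use this for the $O(\log n)$ levels with $\lambda_l>1/D$. At the remaining levels, the second moment of the difference is $\lesssim n\lambda_l$, so their norms sum to $\lesssim\sqrt{n/D}$.

**The limit.** As $l\to\infty$, each record is eventually alone in its interval. Its $V_{c,I}$ converges to a function $\chi(W_c,\zeta)$. This is the posterior mean based on $\zeta$ and an additional Poisson sample with label $c$ from an interval of level $l_0$, averaged over that sample given $W_c$.

The tower property gives $E\{\chi(W_c,\zeta)\mid\zeta\}=e(\zeta)$. Since $W_c$ takes only two values,
$$\chi(W_c,\zeta)-e(\zeta)=\vartheta(\zeta)\{W_c-e(\zeta)\},\qquad \vartheta(\zeta)=\tfrac12\{\chi(1,\zeta)-\chi(-1,\zeta)\}.$$
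The additional sample is empty with probability at least $1/2$, whatever $W_c$ is. Therefore $|\vartheta|\le1/2$.

Dominated convergence gives $s^{(l)}\to s^{w\vartheta}$ in $L^2$. Combining the preceding bounds,
$$\sup_{|w|\le1}[s^w]\le O\{(nqS/D)^{1/2}\log^2n\}+\tfrac12\sup_{|w|\le1}[s^w].$$
The supremum is finite, which proves the lemma. ∎

*Proof of Theorem 2(i).* Use the notation of Appendix B, with
$$k^{3+2a}\asymp nqS\log^6n,\qquad \delta=k^{-a},\qquad\eta=\tfrac14k^{-\gamma/d}.$$
We must show that the risk is $\gtrsim\delta^2\eta^2$. If $k>S$ or $k^{1+2a}>n$, this follows from Appendix B. We may therefore assume $k\le S$ and $k^{1+2a}\le n$. In particular, $S\ge\log n$ and $n\delta^4\lesssim1$.

**Cells.** Multiply $g$ by a smooth lattice partition of unity in squares, at width of order $k^{-1/d}$. This gives $O(k)$ functions $g_l$ with $|g_l|\le1$ and $\sum_lg_l^2=\psi_0$. Their supports overlap only for neighboring lattice indices.

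For each $j$, toss independent fair coins on the lattice. Set $\chi_{jl}=1$ if coin $l$ is heads and its $3^d-1$ neighbors are tails, and $\chi_{jl}=0$ otherwise. Each entry has mean $p_0=2^{-3^d}$. Entries are independent when $l$ is restricted to one residue class modulo $3$.

A matrix with $O(k)$ rows and columns and independent, centered, bounded entries has operator norm $\lesssim\sqrt k$ with probability at least $1-2e^{-k}$ (Vershynin 2018, Theorem 4.4.5). We can thus fix $\chi$ so that $\|(\chi_{jl}-p_0)\|_{\rm op}\lesssim\sqrt k$.

Let $\mathcal C=\{(j,l):\chi_{jl}=1\}$, with rows indexed by $j$. The functions $\varphi_c=f_j\otimes g_l$, $c=(j,l)\in\mathcal C$, are nonzero on disjoint sets and integrate to zero. Give them independent fair signs $W_c$. Call $W$ *regular* if $\|(\chi_{jl}W_{jl})\|_{\rm op}\lesssim\sqrt k$. This fails with probability at most $2e^{-k}$.

**Design.** Take $\mathcal A,\mathcal B$ small enough that a smooth function $0\le\beta\le1$ equals one on their union and has support of volume at most $1/(10m)$. Let
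$$p_*(t_1,\dots,t_m)\propto\prod_{i<i'<i''}\{1-\beta(t_i)\beta(t_{i'})\beta(t_{i''})\}.$$
Under $p_*$, at most two locations lie in $\mathcal A\cup\mathcal B$. When two do, the density does not depend on where they lie in that set. The pair density is smooth and lies between $0.9$ and $1/0.9$.

Draw the locations from
$$p_*(t_1,\dots,t_m)\Big\{1+\eta\sum_{i\ne i'}\sum_cW_c\varphi_c(t_i,t_{i'})\Big\}.$$
At most one summand is nonzero, and each integrates to zero against $p_*$. This is therefore a density, and it satisfies (A3′) for large $A$.

Give a surface label $c$ if $\varphi_c$ is nonzero at one of its pairs, and label $0$ otherwise. The label probabilities do not depend on $W$, and each $c\in\mathcal C$ has probability $\lesssim k^{-2}$.

**Covariance.** For $\theta\in[-1,1]^k$, put
$$\Delta=\delta\sum_{c=(j,l)\in\mathcal C}\theta_j\varphi_c(W_c-\eta\varphi_c).$$
With $\mathcal F=\{f_j,f_j^2,g_l,g_l^2\}$ and $\kappa_1$ a large constant, let
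$$C=C_*+\psi_0\otimes\psi_0+\Delta+\Delta^\top+\kappa_1\delta\sqrt k\sum_{f\in\mathcal F}f\otimes f .$$

Write $\psi_\theta=\psi_0-p_0\delta\eta\sum_j\theta_jf_j^2$. For regular $W$, the two matrix norm bounds show that $C-C_*-\psi_\theta\otimes\psi_\theta$ is a quadratic form in the functions of $\mathcal F$. Its coefficient matrix is $\kappa_1\delta\sqrt k\,\mathbf I+O(\delta\sqrt k)$ in operator norm, with the remainder independent of $\kappa_1$.

This difference is thus nonnegative definite. Since the supports have bounded overlap and volume $O(1/k)$, its operator norm is $\lesssim\delta/\sqrt k$. Also $\|\sum_{f\in\mathcal F}f\otimes f\|\lesssim k^{-1/2}$, with each derivative costing a factor $k^{1/d}$, so (8) applies. A Gaussian field with covariance $C$ and standard normal errors therefore satisfies (A1) and (A2).

Because $\eta\sqrt k\to\infty$, its $J$th FPC is, up to sign,
$$\psi_\theta/\|\psi_0\|+o(\delta\eta)\quad\text{in }L^2 .$$
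Given an estimator, project it onto the unit ball, align its sign with $\psi_0$, and take its coefficients on the $f_j^2$. After rescaling and clipping, this yields $\widehat\theta\in[-1,1]^k$ with
$$k^{-1}|\widehat\theta-\theta|^2\lesssim(\delta\eta)^{-2}\,\mathrm{loss}+o(1). \tag{12}$$
For irregular $W$, the same formulas still define the Gaussian law of the $m$ noisy responses. Indeed, the single perturbed covariance entry is at most $2\delta$, while the noise variance is one.

**Fisher information.** Fix the algorithm's seed. Let surfaces arrive as a Poisson process of rate $2n$ on $[0,1]$, and run the algorithm on the first $n$. The required counter changes $S$ by a constant factor. Fewer than $n$ arrivals has exponentially small probability.

Surfaces with label $0$ have a law free of $(\theta,W)$. For label $c=(j,l)$, only the two responses $y=(y_1,y_2)$ at the special pair depend on $\theta$. Given the locations, they are independent of the other responses. They have a bivariate normal density $p_x$, with variances $v_1,v_2\asymp1$ free of $(\theta,W)$ and covariance
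$$x=\delta\theta_j\varphi_c(W_c-\eta\varphi_c).$$
The score for $\theta_j$ is $\delta\varphi_c(W_c-\eta\varphi_c)\dot p_x/p_x$, where the dot denotes differentiation in $x$. Write $p^\circ$ and $\dot p^\circ$ for the values at $x=0$, so that $\dot p^\circ=p^\circ y_1y_2/(v_1v_2)$.

Let $\mathcal E=\{|y|^2\le b\}$, where $b$ is a large multiple of $\log n$. For large $n$, we have $p_x\ge p^\circ/2$ on $\mathcal E$. Taylor's formula and the Gaussian tail bound give
$$\int(\dot p_x-\dot p^\circ1_{\mathcal E})^2/p_x\lesssim\delta^2+n^{-1}\lesssim\delta^2. \tag{13}$$

Attach an auxiliary flag $F$ to the surface, equal to one with conditional probability $p^\circ1_{\mathcal E}/(2p_x)$. On $\{F=1\}$, the responses have subdensity $p^\circ1_{\mathcal E}/2$. This does not depend on $W$ and is symmetric in $y_1$.

On that event, let $\varepsilon$ be the sign of $y_1$. Otherwise, let $\varepsilon$ be an independent fair sign. Let $\zeta$ contain the flag and all remaining data. These records satisfy the assumptions of Lemma 5 with $D\asymp k^2$, and $e(\zeta)=\eta\varphi_c$ when $F=1$. Take
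$$w(\zeta)=F\varphi_c\,|y_1|y_2/(bv_1v_2).$$

Averaging $2\delta b\,s^w$ over the flags gives the full score with $\dot p_x$ replaced by $\dot p^\circ1_{\mathcal E}$. The differences are centered, so (13) bounds their total second moment by a constant times $n\delta^4$.

The score of $(W,M)$ is the conditional expectation of the full score. Lemma 5 therefore shows that its Fisher information satisfies, at every $\theta$,
$$\operatorname{tr}\mathcal I(\theta)\lesssim\delta^2nqSk^{-2}\log^6n+n\delta^4\lesssim k .$$

**Conclusion.** Give the $\theta_j$ independent squared-cosine priors on $[-1,1]$, each of Fisher information less than $10$. The van Trees inequality (Gill and Levit 1995) gives
$$E|\widehat\theta-\theta|^2\ge\frac{k^2}{E\operatorname{tr}\mathcal I(\theta)+10k}\gtrsim k .$$
Irregular $W$ and too few arrivals contribute $o(k)$. By (12), the worst-case risk is $\gtrsim\delta^2\eta^2$. ∎

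*Proof of Theorem 2(ii).* Use two locations per surface, and split the stream into thirds. Compute the pilot from the first third. From the second, estimate each $\mathbf G_c$ at resolution $K$, raise its eigenvalues to at least $1/A$, and let $\widehat{\mathbf H}_c$ be its inverse. Use the last third to compute $\widehat u$ as in Section 2.3.

With two locations, Lemmas 1 and 2 and the variance bound for the reserved surfaces need only the bounds on $\pi$. That variance is now $\lesssim K/n$. Moreover, $E\|\widehat{\mathbf H}_c-\mathbf G_c^{-1}\|^2\lesssim K^2/n$. The estimated inverses therefore contribute mean squared error
$$\lesssim(K^2/n)\,E\|C-\widetilde C\|^2\lesssim K^{2-a}/n\le K/n .$$
The risk is thus $\lesssim K^{-2a}+K/n$.

Since $\widehat u$ is a sum over cells, it can be computed by treating $\lceil K^2/q\rceil$ cells in each pass. This stores $O(K+K^2/q)$ numbers. The matrix operations are Lipschitz, so the precision used in Appendix A suffices. ∎

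## References

Agarwal, N., Bullins, B., and Hazan, E. (2017), "Second-Order Stochastic Optimization for Machine Learning in Linear Time," *Journal of Machine Learning Research*, 18.

Barnes, L. P., Han, Y., and Özgür, A. (2020), "Lower Bounds for Learning Distributions under Communication Constraints via Fisher Information," *Journal of Machine Learning Research*, 21.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004), "An Information Statistics Approach to Data Stream and Communication Complexity," *Journal of Computer and System Sciences*, 68, 702–732.

Chow, E., and Saad, Y. (2014), "Preconditioned Krylov Subspace Methods for Sampling Multivariate Gaussian Distributions," *SIAM Journal on Scientific Computing*, 36, A588–A608.

Gill, R. D., and Levit, B. Y. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019), "Communication Complexity of Estimating Correlations," arXiv:1901.09100.

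Hall, P., Müller, H. G., and Wang, J. L. (2006), "Properties of Principal Component Methods for Functional and Longitudinal Data Analysis," *The Annals of Statistics*, 34, 1493–1517.

Kraus, D. (2015), "Components and Completion of Partially Observed Functional Data," *Journal of the Royal Statistical Society*, Series B, 77, 777–801.

Li, Q., and Lyu, X. (2025), "Multi-Pass Streaming Lower Bounds for Uniformity Testing," arXiv:2511.03960.

Mitliagkas, I., Caramanis, C., and Jain, P. (2014), "Streaming PCA with Many Missing Entries," preprint.

Nanshan, M., Zhang, N., and Cao, J. (2025), "Online Learning of Functional Principal Component Analysis for Multidimensional Functional Data," arXiv:2505.02131.

Quan, M., and Lin, Z. (2024), "Optimal One-Pass Nonparametric Estimation under Memory Constraint," *Journal of the American Statistical Association*, 119, 285–296.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009), "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

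Shi, H., Yang, Y., Wang, L., Ma, D., Beg, M. F., Pei, J., and Cao, J. (2022), "Two-Dimensional Functional Principal Component Analysis for Image Feature Extraction," *Journal of Computational and Graphical Statistics*, 31, 1127–1140.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Xu, J., and Zhou, A. (2001), "A Two-Grid Discretization Scheme for Eigenvalue Problems," *Mathematics of Computation*, 70, 17–25.

Yan, S., and Yao, F. (2026), "Functional Principal Component Analysis: Minimax Optimality from Sparse to Dense Designs and Beyond," arXiv:2611.24228.

Zhu, Y., and Lafferty, J. (2018), "Quantized Minimax Estimation over Sobolev Ellipsoids," *Information and Inference*, 7, 31–82.

Zhu, Z., Wang, T., and Samworth, R. J. (2022), "High-Dimensional Principal Component Analysis with Heterogeneous Missingness," *Journal of the Royal Statistical Society*, Series B, 84, 2000–2031.
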